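# Prefactors of the Standard Quantum Limit and the Heisenberg Limit in Function Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kura and Ueda found that $N$ particles determine a phase profile of smoothness $q$ with an error of order $N^{-q/(2q+1)}$ without entanglement and $N^{-q/(q+1)}$ with it. They left open the prefactors, and whether position and wavenumber states share them. For every $q>0$ we determine the exact prefactor of the standard quantum limit, and of its extension to any entanglement size $o(N^{q/(q+1)})$. Wavenumber states attain it, whereas the best position states are worse by exactly $4^{q/(2q+1)}$. For unrestricted protocols we prove that the Heisenberg limit also has a prefactor, and we bound it explicitly. As $q\to\infty$ through the integers, the bounds tend to $0.219$ and $0.276$, while particles at predetermined positions cannot go below $1/2$. The upper bound comes from a probe whose amplitude is a squared Toeplitz determinant. For band-limited profiles of large bandwidth, this probe outperforms every probe on the Nyquist lattice.

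---

Once the scaling law of a measurement is known, competing probes are distinguished by their prefactors. For a single phase, the standard quantum limit (SQL) is $1/\sqrt N$ and the attainable Heisenberg limit is $\pi/N$ [1]. For finitely many phases, a joint measurement lowers the variance by a factor approaching 4 [2,3], the Heisenberg prefactor is known within a few percent when the phases are numerous [3], and the locally unbiased optimum is a semidefinite program [4].

Less is known for functions. Berry, Tsang, Hall and Wiseman proved the Heisenberg scaling for Gaussian signals, with widely separated upper and lower constants [5]. Kura and Ueda obtained both scaling laws assuming only smoothness [6]. They reached these laws with a position-state (PS) method and, for $q\le1$, with a wavenumber-state (WS) method. They raised the question of an exact equivalence between the two, prefactor included. In statistics, exact constants go back to Pinsker [7]. Lahiry and Nussbaum proved a quantum version for copies of an unknown pure state [8], a problem with no probe to optimize.

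In this Letter, we sharpen the two limits of Ref. [6] from orders of magnitude to asymptotic equalities, for the same function classes and the same error. The lower bounds allow ancillas, feedback and repeated passes. The explicit upper bounds use probes fixed in advance, and the phase need not be small. The equivalence of position and wavenumber states turns out to fail at the level of the prefactor. We identify the SQL prefactor exactly. For the Heisenberg prefactor we prove existence and bounds, but we do not obtain a closed form.

***Setup.*** The unknown phase $\varphi$ is a real function on a circle, whose length we scale to 1. We write $\|\cdot\|$ for the root mean square over the circle and $f_k$ for the Fourier coefficient of $f$ at $\omega_k=2\pi k$. For $q=m+\sigma$, with $m\ge0$ an integer and $0<\sigma\le1$, put

$$
Q_h(f)=\frac{\|f^{(m)}(\cdot+h)-f^{(m)}\|^2}{h^{2\sigma}}=\sum_k w_h(\omega_k)|f_k|^2,\qquad w_h(\omega)=\frac{4\omega^{2m}\sin^2(\omega h/2)}{h^{2\sigma}}. \tag{1}
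$$

The class $\mathcal F_q(M)$ of Ref. [6] is defined by $Q_h(\varphi)\le M^2$ for $0<h<a$, where $a>0$ is fixed. For integer $q$ this means $\|\varphi^{(q)}\|\le M$. We will use

$$
w_h(\omega)\le4|\omega|^{2q},\qquad \sum_{|\omega_k|>W}|\varphi_k|^2\le CM^2W^{-2q}\quad(W\ge1). \tag{2}
$$

The second bound follows by averaging (1) over $0<h<\min(a,1)/W$. For integer $q$ it holds with $C=1$. The error of a protocol with estimator $\tilde\varphi$ is

$$
\delta^2=\sup_{\varphi}\ \mathbb E\int_0^1[\tilde\varphi(x)-\varphi(x)]_{2\pi}^2\,dx, \tag{3}
$$

where $[t]_{2\pi}$ is the distance from $t$ to $2\pi\mathbb Z$.

The gate multiplies $|x;+\rangle$ by $e^{i\varphi(x)}$ and leaves $|x;-\rangle$ alone. One *pass* therefore applies $e^{i\varphi(X)}$. Here the observable $X$ takes values in the circle or the value $*$, which stands for $|-\rangle$, and $\varphi(*)=0$. A *block* of size $s$ prepares $e^{i\varphi(X_s)}\cdots e^{i\varphi(X_1)}|\psi\rangle$ on a fresh system with arbitrary ancillas. The $X_t$ need not commute, so control operations between passes are included.

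A *protocol* runs blocks of total size at most $N$ and stores their outputs. It may act on and measure the stored systems at any time, and choose the next block from the outcomes. We call it *parallel* if the blocks are chosen in advance, possibly at random, and their $X_t$ commute. We call it a *PS protocol* if each $X_t$ takes at most one value other than $*$.

Let $\delta_{N,n}$ be the infimum of (3) on $\mathcal F_q(M)$ over protocols with blocks of size at most $n$. The case $n=1$ includes all separable probes with collective measurements. The case $n=N$ is unrestricted; by deferring measurements, any protocol can be written as one block. Define

$$
P_q=\sup\left\{\frac1\pi\int_0^\infty\frac{S}{1+S}\,d\omega\ :\ S\ge0,\ \ \frac1\pi\int_0^\infty w_hS\,d\omega\le1\ \text{ for all }h>0\right\}. \tag{4}
$$

The averaging used for (2) shows that $P_q$ is finite.

**Theorem 1.** *Fix $q,M>0$ and let $1\le n=o(N^{q/(q+1)})$. Then*

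$$
\delta_{N,n}^2=(1+o(1))\,P_q\,M^{2/(2q+1)}(4nN)^{-2q/(2q+1)}. \tag{5}
$$

*For PS protocols the same holds with $nN$ in place of $4nN$. Both values are attained by parallel protocols.*

For integer $q$, the constraints in (4) reduce to $\pi^{-1}\int\omega^{2q}S\le1$. The maximizer has the form $S=((W/\omega)^q-1)_+$, and $P_q$ is Pinsker's constant

$$
P_q=(2q+1)^{1/(2q+1)}\left[\frac{q}{\pi(q+1)}\right]^{2q/(2q+1)}. \tag{6}
$$

Let $a_1=-2.338\ldots$ be the first zero of the Airy function, and put

$$
A=\sqrt{4|a_1|^3/27}=1.376\ldots,\qquad L_q(t)=\frac q{q+1}\Big(\frac t{2\pi}\Big)^{\frac q{q+1}}\Big(\frac{\sqrt{2q+1}}{2q}\Big)^{\frac1{q+1}}.
$$

**Theorem 2.** *For every $q>0$ there is a constant $0<H_q<\infty$, independent of $M$ and $a$, such that*

$$
\delta_{N,N}=(H_q+o(1))\,(M^{1/q}/N)^{q/(q+1)}. \tag{7}
$$

*We have $0.37<H_1<0.85$. For integer $q$,*

$$
L_q(A)\le H_q\le\sqrt{\frac{q+1}q}\,\Big(\frac A\pi\Big)^{\frac q{q+1}}(2q)^{\frac1{2q+2}}, \tag{8}
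$$

$$
\frac A{2\pi}\le\liminf_{q\to\infty}H_q\le\limsup_{q\to\infty}H_q\le\frac{\sqrt3}{2\pi}. \tag{9}
$$

*These statements also hold for parallel protocols alone, possibly with another constant $H_q$. For parallel PS protocols and integer $q$, the prefactor is at least $L_q(\pi)$, which tends to $1/2$.*

Theorem 2 shows that (5) fails once $n/N^{q/(q+1)}$ is large. For $q=1$, Theorem 1 gives the SQL $0.410\,(M/N)^{1/3}$, against $0.651\,(M/N)^{1/3}$ for position states. At $q=1$, the lower bounds stated in Ref. [6] for the SQL and Heisenberg prefactors evaluate to $0.016$ and $0.00037$.

***Estimation methods.*** We start from a standard description of phase measurements [9]. Let $\psi\in C_c^\infty(\mathbb R^d)$ be real and normalized, and consider the state proportional to $\sum_{k\in\mathbb Z^d}\psi(k/\nu)e^{ik\cdot u}|k\rangle$. The canonical phase measurement returns $u+\zeta$ modulo $2\pi$. The error $\zeta\in[-\pi,\pi]^d$ has a symmetric density proportional to $|\sum_k\psi(k/\nu)e^{-ik\cdot\zeta}|^2$. By Poisson summation, this sum is $\nu^d\hat\psi(\nu\zeta)$ up to an error smaller than any power of $1/\nu$. Hence

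$$
\nu^2\,\mathbb E|\zeta|^2\to\int|\nabla\psi|^2,\qquad \mathbb E|\zeta|^4=O(\nu^{-4})\qquad(\nu\to\infty). \tag{10}
$$

We also need the Airy uncertainty relation [3,10]. If $\psi\in H^1(\mathbb R)$ is normalized, possibly vector-valued, and vanishes for $k<0$, then

$$
\Big(\int|\psi'|^2dk\Big)^{1/2}\int k|\psi|^2dk\ge A. \tag{11}
$$

Indeed, the lowest Dirichlet eigenvalue of $-d^2/dk^2+t^3k$ on the half-line is $|a_1|t^2$, and one optimizes over $t$. Real functions in $C_c^\infty(0,\infty)$ come arbitrarily close to equality.

Set $\varepsilon=1/(4nN)$, or $\varepsilon=1/(nN)$ when treating PS protocols. We introduce a wavenumber scale $T$ and an error scale $\Delta=MT^{-q}$:

$$
\begin{aligned}
&\text{Theorem 1:}&& T=(M^2/\varepsilon)^{1/(2q+1)},&&\Delta^2=\varepsilon T;\\
&\text{Theorem 2:}&& T=(MN)^{1/(q+1)},&&\Delta=T/N.
\end{aligned} \tag{12}
$$

Theorem 1 states that the optimal $\delta^2$ is $(P_q+o(1))\Delta^2$. Its hypothesis is equivalent to $n\Delta\to0$.

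To handle phase wrapping, let $f=\varphi$ if $q\ge1$ and $f=e^{i\varphi}$ if $q<1$. In both cases $Q_h(f)\le M^2$. Fix $\eta,\Gamma>0$, choose an odd $p\sim\Gamma T$, and take $p$ equally spaced sites $x_j$ with a uniformly random offset. Let $I_p$ denote trigonometric interpolation at these sites. As is usual in quantum estimation [11], a small part of the probe serves as a pilot.

**Lemma 1.** *In either case of (12), a parallel PS protocol with $\eta N$ passes and the allowed block size yields $y_j=\varphi(x_j)+\zeta_j$ modulo $2\pi$. The $\zeta_j$ are i.i.d., symmetric and independent of the offset, with $\mathbb E\zeta_j^4\le C_{\eta,\Gamma}\Delta^4$. For $q\ge1$, the $y_j$ may be treated as real numbers, at a cost $o(\Delta^2)$ in $\delta^2$.*

*Put $\hat\varphi=\hat f=I_py$ if $q\ge1$. Put $\hat f=I_pe^{iy}$ and $\hat\varphi=\arg\hat f$ if $q<1$. Then $[\hat\varphi-\varphi]_{2\pi}\le\pi|\hat f-f|$ and*

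$$
\hat f-f=b+\xi,\qquad\mathbb E\|b\|^2\le(C\Gamma^{-2q}+o(1))\Delta^2,\qquad\mathbb E\int|\xi|^4\le C_{\eta,\Gamma}\Delta^4, \tag{13}
$$

*where $C$ depends only on $q$ and $a$.*

**Lemma 2.** *In the setting of Theorem 1, there is an even, compactly supported $\lambda:\mathbb R\to[0,1]$ with $\lambda(0)=1$ such that*

$$
\sum_k\left\{[1-\lambda(\omega_k/T)]^2|f_k|^2+\varepsilon\lambda(\omega_k/T)^2\right\}\le(P_q+\eta+o(1))\Delta^2. \tag{14}
$$

Both lemmas are proved in Sec. I of the Supplemental Material. All error terms, here and below, are uniform in $\varphi$.

***Position-state method.*** After the pilot, $R=\lfloor(1-\eta)N/n\rfloor$ blocks remain, and $R/p\asymp(n\Delta)^{-2}\to\infty$. Send $\lfloor R/p\rfloor$ copies of $(|x_j;-\rangle^{\otimes n}+|x_j;+\rangle^{\otimes n})/\sqrt2$ to each site. At the measurement, remove the known phase $ny_j$. This leaves $\theta_j=-n\zeta_j$.

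A quadrature measurement with outcomes $\pm1$ has mean $\sin\theta_j$. Let $\hat\theta_j$ be its sample mean. Write $(\hat\theta_j-\theta_j)/n=\beta_j+\xi_j'$, where $\beta_j$ is the conditional mean given the pilot. Since $|\sin\theta-\theta|\le\theta^2$ and $n\Delta\to0$,

$$
\mathbb E\beta_j^2=o(\Delta^2),\qquad\mathbb E\,\|\mathrm{Cov}(\xi'\mid\text{pilot})\|_{\rm op}\le(1+o(1))\frac{p\varepsilon}{1-\eta}. \tag{15}
$$

The rest of the construction uses only (15). Put $z_j=y_j+\hat\theta_j/n$ if $q\ge1$, and $z_j=e^{iy_j}(1+i\hat\theta_j/n)$ if $q<1$. Then $z_j-f(x_j)$ equals $\beta_j+\xi_j'$ times a phase factor determined by the pilot, plus $O(\zeta_j^2)$. Obtain $\tilde f$ by multiplying the Fourier coefficients of $I_pz$ by $\lambda(\omega_k/T)$.

The noise $\xi'$ contributes to each coefficient of $I_pz$ a centered term of variance at most $(1+o(1))\varepsilon/(1-\eta)$. This noise and the filter bias are controlled by (14). The aliasing error $I_pf-f$ has root mean square $O(\Gamma^{-q})\Delta$ by (S1), and the other terms are $o(\Delta)$. Therefore

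$$
(\mathbb E\|\tilde f-f\|^2)^{1/2}\le\left[\sqrt{\frac{P_q+\eta}{1-\eta}}+O(\Gamma^{-q})+o(1)\right]\Delta .
$$

For $q\ge1$ we take $\tilde\varphi=\tilde f$. For $q<1$ we take $\tilde\varphi=\hat\varphi+\mathrm{Im}(e^{-i\hat\varphi}\tilde f)$. With $t=[\varphi-\hat\varphi]_{2\pi}$,

$$
[\tilde\varphi-\varphi]_{2\pi}\le|\tilde f-f|+(t-\sin t)\le|\tilde f-f|+2\pi|b|+\pi^2|\xi|^2,
$$

because $t-\sin t$ is increasing, 2-Lipschitz and at most $t^2$. By (13), the last two terms add $O(\Gamma^{-q})\Delta+o(\Delta)$. Letting $N\to\infty$, then $\Gamma\to\infty$, then $\eta\to0$ proves the upper bound of Theorem 1 for PS protocols.

***Wavenumber-state method.*** We now use $R$ copies of the zero-wavenumber state

$$
\frac1{\sqrt p}\sum_{j=1}^p|x_j;+\rangle^{\otimes n}. \tag{16}
$$

Unlike the WS probe of Ref. [6], it has no $|-\rangle$ component. The sites serve as references for one another, which is also the origin of the factor 4 in Refs. [2,3].

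Identify (16) with $\mathsf s=p^{-1/2}(1,\dots,1)\in\mathbb C^p$. After the pilot phases are removed, the output is

$$
p^{-1/2}(e^{i\theta_j})_j=\alpha\,\mathsf s+\mathsf d,\qquad\alpha=\frac1p\sum_je^{i\theta_j},\qquad\mathsf d\perp\mathsf s .
$$

Let $\mathsf v$ be a standard Gaussian vector in the real orthogonal complement of $\mathsf s$. The operators $|\mathsf s+i\mathsf v\rangle\langle\mathsf s+i\mathsf v|$ average to the identity, so they define a measurement. Relative to the Gaussian law, its outcome has density

$$
|\alpha|^2+2\,\mathsf v\cdot\mathrm{Im}(\bar\alpha\,\mathsf d)+|\mathsf v\cdot\mathsf d|^2 .
$$

The Gaussian moment formulas give, conditionally on the pilot,

$$
\mathbb E\,\frac{\sqrt p}2\mathsf v_j=\mathrm{Im}(\bar\alpha e^{i\theta_j}),\qquad\mathbb E\,\mathsf v\mathsf v^{\mathsf T}=1-\mathsf s\mathsf s^{\mathsf T}+2\,\mathrm{Re}\,\mathsf d\mathsf d^\dagger\le1+2|\mathsf d|^2 .
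$$

Let $\hat\theta$ be the sample mean of $\sqrt p\,\mathsf v/2$. Its conditional covariance is at most $(1+2|\mathsf d|^2)p/(4R)$, and $\mathbb E|\mathsf d|^2\le\mathbb E\theta_1^2\to0$. Its conditional bias is at most $|\alpha-1|+\theta_j^2$. Since the $\theta_j$ are independent and symmetric,

$$
\mathbb E|\alpha-1|^2\le\mathbb E\theta_1^4+\mathbb E\theta_1^2/p=o(n^2\Delta^2).
$$

Thus (15) holds with $\varepsilon=1/(4nN)$. The upper bound in (5) follows for every $q>0$, including $q>1$.

At the Heisenberg scale, an explicit bound follows by adapting the pulsed scheme of Ref. [5]. Let $q$ be an integer. Choose $\psi\in C_c^\infty(0,\infty)$ nearly optimal in (11), with $\int k\psi^2=1$. At each site, give amplitude proportional to $\psi(k/\nu)$ to having $k$ particles in $|x_j;+\rangle$, where $\nu=(1-\eta)N/p$. By Hoeffding's inequality, the part of this product state with more than $N$ particles has weight exponentially small in $p$, and we discard it.

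By (10), the site errors have variance arbitrarily close to $A^2\Gamma^2\Delta^2$. Unwrapping as in Lemma 1 and using (S1), we obtain

$$
H_q^2\le A^2\Gamma^2+2(\pi\Gamma)^{-2q}.
$$

The minimum over $\Gamma$ is the upper bound in (8).

For $q=1$ we interpolate linearly instead. This multiplies the variance by $2/3$, and Wirtinger's inequality bounds the bias by $M/(\pi p)$. Hence $H_1^2\le\min_\Gamma[\tfrac23A^2\Gamma^2+(\pi\Gamma)^{-2}]=\sqrt{8/3}\,A/\pi<0.85^2$.

***Optimality of the SQL.*** We first pass from (3) to an ordinary Bayesian error. For $0<D\le\pi/2$, let $F_D(t)$ be $\arcsin(\sin t)$ clipped to $[-D,D]$. This function is $2\pi$-periodic and 1-Lipschitz, and is the identity on $[-D,D]$. Therefore

$$
|F_D(t)-t'|\le\min\{[t-t']_{2\pi},2D\}+2(|t'|-D)_+ . \tag{17}
$$

Suppose a sequence of priors satisfies

$$
\Pr[\varphi\in\mathcal F_q(M)]\to1,\qquad\mathbb E\int\varphi^4=O(\Delta^4). \tag{18}
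$$

By (17), the estimator $F_{D\Delta}(\tilde\varphi)$ has Bayesian root-mean-square error at most $\delta+o(\Delta)+O(\Delta/D)$, for each fixed $D$. It thus suffices to bound the Bayesian error of bounded real estimators.

In (4) we may restrict to continuous $S$ with compact support in $(0,\infty)$ that satisfy all constraints with a uniform margin. This follows by truncation, approximation in $L^1$ and the first bound in (2). For such an $S$, take

$$
\varphi=\sqrt2\sum_{k\ge1}(u_k\cos\omega_kx+u_k'\sin\omega_kx),
$$

with independent centered Gaussian coefficients of variance $s_k=\varepsilon S(\omega_k/T)$. On the support of $S$, the functions $w_h$ form a totally bounded set in the uniform norm. The law of large numbers therefore applies to $Q_h(\varphi)$ uniformly in $h$, and (18) holds.

Let $u$ be a coefficient with $s_k>0$, and let $g$ be its basis function. A dot denotes $\partial/\partial u$. Purify the protocol, keeping all measurement records. Adding a block changes the state from $\sum_y|\Psi_y\rangle$ to $\sum_y|\Psi_y\rangle|\psi_y\rangle$, where $y$ is the record. For continuous records the sum is a direct integral.

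Different records never interfere, so we may choose the phase of each $\psi_y$ to make $\langle\psi_y|\dot\psi_y\rangle=0$. Each block then increases $\|\dot\Psi\|^2$ by $\sum_y\Pr(y)\|\dot\psi_y\|^2$. This choice of phase also minimizes $\|\dot\psi_y\|$. Differentiating pass by pass and using the Cauchy–Schwarz inequality, we get, for any real $c_t$,

$$
\|\dot\psi_y\|^2\le n\sum_t\langle(g(X_t)-c_t)^2\rangle,
$$

where the expectation is taken in the state at pass $t$.

In general we take $c_t=0$. For a PS pass at $x_t$ we take $c_t=g(x_t)/2$, so that the summand is $g(x_t)^2/4$. The squares of the two basis functions at $\omega_k$ add up to 2. Hence the values $J_k,J_k'$ of $4\,\mathbb E\|\dot\Psi\|^2$ for $u_k,u_k'$ satisfy $J_k+J_k'\le2/\varepsilon$ in both cases.

Multiply $\Psi$ by the square root of the prior density, and apply the uncertainty relation to $u-\tilde u$ and $-i\partial/\partial u$. This gives the quantum van Trees inequality [12,13], $\mathbb E(\tilde u_k-u_k)^2\ge(s_k^{-1}+J_k)^{-1}$. By convexity,

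$$
\mathbb E\|\tilde\varphi-\varphi\|^2\ge\sum_{k\ge1}\frac{2\varepsilon s_k}{\varepsilon+s_k}=(1+o(1))\frac{\Delta^2}\pi\int_0^\infty\frac S{1+S}\,d\omega .
$$

The supremum over $S$ completes the proof of Theorem 1.

***Optimality of the Heisenberg limit.*** We combine two ideas: a prior whose amplitude has restricted Fourier support [1], and variation of the signal along a Fejér kernel [5].

Let $\varphi_\theta=\sum_j\theta_jB_j$, with bounded real functions $B_j$ and independent $\theta_j$ of density $|\alpha|^2$. We take for $\alpha$ the inverse Fourier transform of a real function in $C_c^\infty(0,\infty)$ that nearly saturates (11). After scaling, $\theta_j$ is symmetric with a prescribed variance $\rho^2$, and all moments of $\theta_j/\rho$ are finite. In the state $\alpha$, the momentum $-i\partial/\partial\theta_j$ is positive and has mean at most $(A+\eta)/\rho$.

Write the protocol as one block, and run it on $\prod_j\alpha(\theta_j)\,|\psi\rangle$ with $\theta$ as a quantum variable. Choose $\tau_j\ge0$ such that $g=\sum_j\tau_jB_j\ge0$, and put $\Pi=-i\sum_j\tau_j\partial/\partial\theta_j$. A pass satisfies

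$$
e^{-i\varphi_\theta(X_t)}\,\Pi\,e^{i\varphi_\theta(X_t)}=\Pi+g(X_t),
$$

and the two terms on the right commute. The state therefore stays in the spectral subspace $\Pi\ge0$. The mean of $\Pi$ increases in total by $\int g\,d\mu$, where $\mu$ is the sum of the position distributions of all passes. This measure has mass at most $N$ and does not depend on $g$.

Fix $x$ with $g(x)>0$. After dilating the final measurement, $\tilde\varphi(x)$ is a bounded observable commuting with $\theta$ and $\Pi$. The coordinate $\varphi_\theta(x)/g(x)$ is conjugate to $\Pi$. Translating it by $\tilde\varphi(x)/g(x)$ is a unitary operation that commutes with $\Pi$. We can therefore apply (11) in the $\Pi$ representation, and find

$$
\big(\mathbb E|\tilde\varphi(x)-\varphi(x)|^2\big)^{1/2}\ge\frac{A\,g(x)}{\int g\,d\mu+(A+\eta)\rho^{-1}\sum_j\tau_j}. \tag{19}
$$

Now let the $B_j$ be the kernels of trigonometric interpolation at $2K+1$ equally spaced points $x_j$. Take

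$$
g(y)=\left[\frac{\sin\pi(K+1)(y-x)}{(K+1)\sin\pi(y-x)}\right]^2,\qquad\tau_j=g(x_j).
$$

This $g$ has degree $K$, mean $1/(K+1)$ and $g(x)=1$. Hence $\sum_j\tau_j<2$, and the average of $\int g\,d\mu$ over $x$ is at most $N/(K+1)$. Jensen's inequality gives

$$
\big(\mathbb E\|\tilde\varphi-\varphi\|^2\big)^{1/2}\ge\left[\frac N{A(K+1)}+\frac{2(1+\eta)}\rho\right]^{-1}. \tag{20}
$$

For a parallel PS protocol, (20) holds with $\pi$ in place of $A$. To see this, condition on the positions $x_t$ and choose $\alpha$ with momentum in $[0,(\pi+\eta)/\rho]$. Then $\Pi$ stays in an interval of length $\sum_tg(x_t)+(\pi+\eta)\rho^{-1}\sum_j\tau_j$, and Wirtinger's inequality replaces (11).

Choose $2\pi K\sim\Omega T$ and $\rho=(1-\eta)\sqrt{2q+1}\,\Omega^{-q}\Delta$. The quadratic form $\sum_k|\omega_k|^{2q}|\varphi_k|^2$ has mean tending to $(1-\eta)^2M^2$ and variance $O(1/K)$. Also $\sum_jB_j(x)^2=1$, so $\mathbb E\varphi(x)^4=O(\rho^4)$. For integer $q$, (18) holds, and

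$$
\frac1{H_q}\le\frac{2\pi}{A\Omega}+\frac{2\Omega^q}{\sqrt{2q+1}} .
$$

Optimizing $\Omega$ gives $H_q\ge L_q(A)$, and likewise $L_q(\pi)$ for parallel PS protocols. For noninteger $q$, we halve $\rho$ and use (2), which gives $H_q\ge2^{-1/(q+1)}L_q(A)>0$.

For $q=1$ we do better with the $p$ hat functions of linear interpolation. Then $\sum_jB_j=1$, and $\|\varphi'\|^2$ concentrates at $2p^2\rho^2$. Apply (19) with $g=B_j$ on the interval of points nearest to $x_j$. There $\int B_j^2=7/(12p)$. Jensen's inequality bounds the error from below by

$$
\sqrt{7/12}\,\left[\frac N{Ap}+\frac{\sqrt2\,p}M\right]^{-1},
$$

up to a factor arbitrarily close to 1. Thus $H_1^2\ge7A/(48\sqrt2)>0.37^2$.

So far we have bounded the lower and upper limits of $\delta_{N,N}/\Delta$. Section II of the Supplemental Material proves that they coincide.

***Extension to band-limited functions.*** Let $\mathcal B_K$ be the set of real trigonometric polynomials of degree at most $K$ with $\|\varphi\|\le1$. Classically, $2K+1$ equally spaced samples determine such a function. Let $\delta_N^{(K)}$ be the optimal error (3) on $\mathcal B_K$.

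**Theorem 3.** *For each $K\ge1$,*

$$
A(K+1)\le\liminf_{N\to\infty}N\delta_N^{(K)}\le\limsup_{N\to\infty}N\delta_N^{(K)}\le\sqrt3\,K+O(K^{2/3}). \tag{21}
$$

*The upper bound is reached by a parallel protocol. The lower bound rises to $\pi(K+1)$ for parallel PS protocols, and to $A(2K+1)$ for protocols confined to the $2K+1$ Nyquist points.*

The last bound is that of Ref. [3]. For large $K$ it is $2.75K$, whereas our probe achieves $1.73K$.

*Proof.* For the lower bounds, use (20) with $\rho=N^{-1/2}$, and (17) with $D=1$. Sixth moments show that the corrections from (17) and from the event $\varphi\notin\mathcal B_K$ are $o(1/N)$. On the Nyquist lattice, $B_j(X_t)\ge0$, so (19) applies with $g=B_j$ and $x=x_j$. We first project the estimator onto degree at most $K$, and then average over $j$.

For the upper bound, write $\varphi(x)=u\cdot e(x)$, where

$$
e(x)=(1,\sqrt2\cos\omega_1x,\sqrt2\sin\omega_1x,\dots,\sqrt2\sin\omega_Kx).
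$$

Particles in the states $|x_t;+\rangle$ acquire the total phase $u\cdot\sum_te(x_t)$. Let $v_x=(e^{i\omega_jx})_{j=0}^K$. There is a linear bijection $c\mapsto G(c)$ from $\mathbb R^{2K+1}$ onto the Hermitian Toeplitz matrices with $G(e(x))=v_xv_x^\dagger$. Let $\mathcal C$ be the cone where $G(c)$ is positive definite, and let $c_0$ be the first coordinate of $c$.

Take a real normalized $\psi\in C_c^\infty(\mathcal C\cap\{c_0<1\})$. Section III of the Supplemental Material shows that, for large $N$, every integer vector $k\in N\,\mathrm{supp}\,\psi$ equals $\sum_{t=1}^{k_0}e(x_t)$ for suitable positions. Let $|k\rangle$ be such a configuration, with the other $N-k_0$ particles in $|-\rangle$. These states are orthogonal. Use the probe $\sum_k\psi(k/N)|k\rangle$, make the canonical measurement, and apply $F_{\pi/2}$ to each coordinate. By (10), $\limsup N^2\delta^2\le\int|\nabla\psi|^2$.

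It remains to choose $\psi$. In analogy with the product ansatz of Ref. [3], start from

$$
\psi_0(c)\propto[\det G(c)]^2e^{-\beta c_0/2}\quad(c\in\mathcal C),\qquad\beta=6K+5. \tag{22}
$$

A line in direction $e(x)$ that meets $\mathcal C$ does so in a half-line. Along it, $G$ changes by a matrix of rank one, so $\det G$ is affine and vanishes at the endpoint. In the parameter $t$ measured from that endpoint, $\psi_0^2$ is proportional to $t^4e^{-\beta t}$. This gamma law has $\mathbb E(2/t-\beta/2)^2=\beta^2/12$, the same on every line. The components of $e$ are orthonormal, so

$$
\int|\nabla\psi_0|^2dc=\int_0^1dx\int|e(x)\cdot\nabla\psi_0|^2dc=\frac{(6K+5)^2}{12}.
$$

By homogeneity, $c_0$ has density proportional to $c_0^{4(K+1)+2K}e^{-\beta c_0}$. It has mean 1 and variance $1/\beta$. Multiply $\psi_0$ by a function of $c_0$ that falls linearly from 1 at $1+K^{-1/3}$ to 0 at $1+2K^{-1/3}$. By Chebyshev's inequality, the norm decreases by $O(K^{-1/3})$. The norm of the gradient increases by at most $K^{1/3}$.

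After rescaling and normalizing, we have a Lipschitz function on $\mathcal C\cap\{c_0<1\}$ that vanishes on the boundary and has gradient norm at most $\sqrt3K+O(K^{2/3})$. Approximating it in $H^1$ by smooth functions of compact support finishes the proof. ∎

Section III of the Supplemental Material transfers this probe to $\mathcal F_q(M)$ and proves the upper bound in (9).

***Comparison with Gaussian signal estimation.*** Reference [5] treats a Gaussian prior with a power-law spectrum and a constraint on the mean photon flux, so its constants refer to a related but different problem. As the spectral exponent tends to infinity, its lower and upper prefactors for the root-mean-square error tend to $0.018$ and $A/\pi=0.438$. Their ratio is about 25. The corresponding ratio in (9) is $\sqrt3/A<1.26$. The lower bound gains from the sharp relation (11). The upper bound gains from letting the particle positions vary coherently instead of fixing a sampling lattice.

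***Conclusion and outlook.*** We have determined the asymptotically exact error of function estimation for every smoothness and every entanglement size below the Heisenberg scale. At that scale we have shown that a prefactor exists, and have confined it to a narrow interval for large integer $q$. Position states give the right exponents, but lose a constant factor at the SQL and, for large integer $q$, at the Heisenberg limit. The value of $H_q$ remains open, as does the question whether control between passes lowers it.

---

# Supplemental Material

## I. Pilot estimate and optimal filter

*Proof of Lemma 1.* Use (10) with a fixed $\psi\in C_c^\infty(0,1)$. Here $|k\rangle$ has $k$ particles in $|x_j;+\rangle$ and $\nu-k$ in $|x_j;-\rangle$. In the setting of Theorem 2, one block per site with $\nu=\lfloor\eta N/p\rfloor$ gives the required $\zeta_j$.

In the setting of Theorem 1, use $R_0=\lfloor\eta N/(np)\rfloor\to\infty$ blocks per site with $\nu=n$. If $n$ is below a suitable absolute constant, use instead one particle in $(|+\rangle+|-\rangle)/\sqrt2$ per block. Each block has a symmetric error $\zeta'$ with $\mathbb E\zeta'^4\le Cn^{-4}$ and $c=\mathbb Ee^{i\zeta'}\ge1/2$.

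Let $y_j$ be the argument of the mean of the measured phase factors. Then $\zeta_j=\arg Z$, where $Z$ is a mean of $R_0$ copies of $e^{i\zeta'}$. The inequality $|\arg z|\le\pi|z-1|$ gives

$$
\mathbb E\zeta_j^4\le C\,\mathbb E|Z-c|^4\le C'R_0^{-2}n^{-4}\le C_{\eta,\Gamma}\Delta^4 .
$$

The same inequality gives $[\hat\varphi-\varphi]_{2\pi}\le\pi|\hat f-f|$.

For $q\ge1$, the norm $\|\varphi'\|$ is bounded on the class. This is the definition for $q=1$, and follows from (2) for $q>1$. Hence $\max_j|\varphi(x_{j+1})-\varphi(x_j)|\to0$. If all $|\zeta_j|<1$, successive differences determine the real numbers $\varphi(x_j)+\zeta_j$ up to a common multiple of $2\pi$. That multiple does not affect our estimators modulo $2\pi$. The exceptional event has probability $O(p\Delta^4)=o(\Delta^2)$, and the loss is bounded.

Write $I_pz=\sum_jz_jB_j$. Then $\|I_pz\|^2=p^{-1}\sum_j|z_j|^2$ and $\sum_jB_j(x)^2=1$. If $x_0$ is the offset, the $k$th coefficient of $I_pf$ is $\sum_lf_{k+lp}e^{2\pi ilpx_0}$ for $|k|<p/2$. Averaging over $x_0$ gives

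$$
\mathbb E\|I_pf-f\|^2=2\sum_{|k|>p/2}|f_k|^2\le2CM^2(\pi p)^{-2q}, \tag{S1}
$$

with $C$ as in (2).

For $q\ge1$, take $b=I_pf-f$ and $\xi=I_p\zeta$. For $q<1$, expand $e^{iy_j}=f(x_j)(1+i\zeta_j)+O(\zeta_j^2)$, take $\xi=I_p(if\zeta)$, and include the quadratic term in $b$. Given the offset, $\xi(x)$ is a sum of independent centered terms whose coefficients have squared moduli summing to 1. Its fourth moment is therefore $O(\mathbb E\zeta_1^4)$. This proves (13). ∎

*Proof of Lemma 2.* We use the usual duality for linear estimators [7,14]. Let $I=[1/W,W]$. Let $\mathcal S$ be the set of positive measures $\Sigma$ on $I$ with $\int w_h\,d\Sigma\le1$ for all $h>0$. Since $w_{1/W}>0$ on $I$, this convex set is weak-\* compact. For continuous $\lambda:I\to[0,1]$, put

$$
\Phi(\lambda,\Sigma)=\int_I(1-\lambda)^2d\Sigma+\frac1\pi\int_I\lambda^2d\omega .
$$

This is continuous and convex in $\lambda$, and continuous and affine in $\Sigma$. Because $\mathcal S$ is compact, the minimax theorem [15] gives $\inf_\lambda\max_\Sigma\Phi=\max_\Sigma\inf_\lambda\Phi$.

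For fixed $\Sigma$, the infimum is unchanged if $\lambda$ is only required to be Borel. Let $S\,d\omega/\pi$ be the absolutely continuous part of $\Sigma$. Pointwise minimization gives $\inf_\lambda\Phi=\pi^{-1}\int_IS/(1+S)\le P_q$. So some continuous $\lambda$ has $\max_\Sigma\Phi\le P_q+\eta/2$.

Extend $\lambda$ evenly, with value 1 below $1/W$ and 0 above $W$. The measure that places mass $|f_k|^2/\Delta^2$ at $|\omega_k|/T$ satisfies the constraints for $h<aT$. Every weak-\* limit of its restrictions to $I$, along any sequence of functions $f$, thus lies in $\mathcal S$. The wavenumbers in $I$ therefore contribute at most $(P_q+\eta/2+o(1))\Delta^2$ to (14). The others contribute at most $[1/(\pi W)+CW^{-2q}+o(1)]\Delta^2$. Choose $W$ large. ∎

## II. Existence of the Heisenberg prefactor

Fix $M_0>0$, and let $H^-$ be the lower limit of $\delta_{N,N}/\Delta$ for $\mathcal F_q(M_0)$. It is finite by Lemma 1. We show that the upper limit for any $M$ and $a$ is at most $H^-$. This proves (7).

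The plan is to cut $\varphi$ into short pieces and assemble randomly chosen pieces into artificial profiles. We then run on each profile a good protocol of fixed size.

We stretch the circle to length $T$, keeping $\|\cdot\|$ a root mean square. The constraint becomes $Q_h(f)\le\Delta^2$ for $h<aT$. All parameters below are fixed before $N\to\infty$.

**Step 1: truncating the loss.** Run the pilot of Lemma 1 and put $t=[\varphi-\hat\varphi]_{2\pi}$. Then

$$
(t-D\Delta)_+\le\pi|b|+\pi^2|\xi|^2/(D\Delta).
$$

Choose $\Gamma$, and then $D\ge1$, so that the left side has root mean square at most $\eta\Delta$. Given any estimator $\check\varphi$, put $\tilde\varphi=\hat\varphi+F_{D\Delta}(\check\varphi-\hat\varphi)$. By (17), its error exceeds

$$
\big(\mathbb E\,\|\min\{[\check\varphi-\varphi]_{2\pi},2D\Delta\}\|^2\big)^{1/2} \tag{S2}
$$

by at most $2\eta\Delta$. It suffices to bound (S2).

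Call a set of outcomes and positions *negligible* if its probability, with position uniformly distributed, is at most $(\eta/D)^2$. Such a set adds at most $2\eta\Delta$ to (S2). We will discard a bounded number of them.

**Step 2: removing the slow part.** Let $\bar f$ be the part of $\hat f$ with wavenumbers $|\omega|\le\Omega$, and put $r=(f-\bar f)/\Delta$. By (1) and (2),

$$
Q_h(r)\le1+4\Omega^{2q}\|\hat f-f\|^2/\Delta^2 .
$$

Take $\Omega$ small. By Markov's inequality and (2), outside a negligible event,

$$
Q_h(r)\le1+\eta\quad(h<aT),\qquad\|r\|\le C. \tag{S3}
$$

We condition on such a pilot outcome. The bounds (S3) imply $\|r(\cdot+h)-r\|\le C'h^{\min(q,1)}$ for $h\le1$. We can therefore fix a smooth probability density $\kappa$ of small support such that $s=\kappa*r$ satisfies $\|s-r\|\le\eta$. The function $s$ also obeys (S3), and its derivatives up to order $m+2$ are bounded in norm.

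**Step 3: cutting into cells.** Divide the circle into $J=\lfloor T/\ell\rfloor$ cells of length $\ell$, with a negligible remainder. Put $\bar\varphi=\bar f$ if $q\ge1$ and $\bar\varphi=\arg\bar f$ if $q<1$. On cell $j$,

$$
\varphi-\bar\varphi=\Delta\,\mathrm{Im}(\gamma_jr)+\varrho\pmod{2\pi}, \tag{S4}
$$

where $\gamma_j$ is a constant with $|\gamma_j|\le1$, and the mean of $|\varrho|$ over all cells is $O(\Delta^2)$.

For $q\ge1$, take $\gamma_j=i$ and $\varrho=0$. For $q<1$, we have, modulo $2\pi$,

$$
\varphi-\bar\varphi=-\arg(1-\Delta r/f)=\Delta\,\mathrm{Im}(r/f)+O(\Delta^2|r|^2).
$$

Let $\gamma_j$ be the average of $1/f$ on cell $j$. The deviation of $1/f$ from these averages has root mean square at most $\ell^q\Delta$. The Cauchy–Schwarz inequality gives (S4).

Fix $\chi\in C_c^\infty(0,1)$ with $0\le\chi\le1$, equal to 1 off a negligible set. Let $\chi_j$ be its rescaled copy on cell $j$, and put $v_j=\chi_j\,\mathrm{Im}(\gamma_js)$. A *profile* $v$ consists of several randomly chosen $v_j$, laid end to end on a circle and padded with zero.

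The expected squared norms of $v,v',\dots,v^{(m+2)}$ are bounded, independently of $\ell\ge1$ and of the number of pieces. So there is a $V$, also independent of these, such that $\|v\|_{H^{m+2}}\le V$ outside a negligible event.

The functions $w_h(\omega)/(1+\omega^2)^{m+2}$ depend continuously on $h$ in the uniform norm, and converge uniformly as $h\to0$ and as $h\to\infty$. Hence there is a finite set $\mathcal N\subset(0,\infty)$ such that

$$
\|v\|_{H^{m+2}}\le V\quad\Longrightarrow\quad\sup_{h>0}Q_h(v)\le\max_{h\in\mathcal N}Q_h(v)+\eta. \tag{S5}
$$

For $h\in\mathcal N$, put

$$
Y_j(h)=\frac1{\ell h^{2\sigma}}\int_{\mathbb R}|v_j^{(m)}(x+h)-v_j^{(m)}(x)|^2dx .
$$

Now choose $\ell$ large. The supports of neighboring pieces are then more than $h$ apart, so $Q_h(v)$ is at most the average of $Y_j(h)$ over the pieces of $v$. Derivatives of $\chi_j$ are $O(1/\ell)$. The Leibniz rule thus gives $Q_h(s\sum_j\chi_j)^{1/2}\le Q_h(s)^{1/2}+O(1/\ell)$. Therefore $J^{-1}\sum_jY_j(h)\le1+2\eta$ for all $h\in\mathcal N$.

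**Step 4: choosing the number of pieces.** The $Y_j(h)$ may be concentrated on a few cells, so their average over a fixed number of pieces need not be near its mean. We avoid this by randomizing that number.

Choose protocols for $\mathcal F_q(M_0)$ with $N_1<\dots<N_I$ passes, scales $T_i,\Delta_i$, and errors at most $(H^-+\eta)\Delta_i$. Put $J_i=\lfloor T_i/\ell\rfloor$. We may require that

$$
J_{i+1}\ge2J_i,\qquad T_i\le(1+\eta)J_i\ell,\qquad\Delta_iV\le\eta/D .
$$

Let $\bar Y_i$ be the mean of $J_i$ independent copies of a variable $Y\ge0$. Truncation at $J_i$ and Chebyshev's inequality give

$$
\sum_i\Pr[\bar Y_i>\mathbb EY+\eta]\le\sum_i\left(J_i\Pr[Y>J_i]+\frac{\mathbb E[Y^2;Y\le J_i]}{\eta^2J_i}\right)\le2(1+\eta^{-2})\,\mathbb EY. \tag{S6}
$$

The last step sums two geometric series. The bound does not depend on $I$.

Pick $i$ uniformly at random. Divide the cells at random into groups of $J_i$, discarding fewer than $J_i$ cells. Each group defines a profile $v$ on a circle of length $T_i$. As $J\to\infty$, the cells of a group approach independent uniform choices in total variation.

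For large $I$, (S5) and (S6) show that, outside a negligible event, $Q_h(v)\le1+4\eta$ for all $h>0$. Then

$$
\phi=\frac{\Delta_i\,v}{1+2\eta},
$$

rescaled to the unit circle, belongs to $\mathcal F_q(M_0)$ for every value of $a$. The positions where $|\phi|>\pi/2$ are negligible, since $\|\phi\|\le\Delta_iV$.

**Step 5: simulating the gate for $\phi$.** We replace each pass through $\phi$ by $\lceil\Delta_i/\Delta\rceil$ passes through $\varphi$. Draw independent displacements $Z_l$ with density $\kappa$ in advance. Suppose the position on the profile corresponds to the point $x$ of cell $j$. Controlled on this value, send

$$
n(x)=\left\lfloor\frac{\chi_j(x)\Delta_i}{(1+2\eta)\Delta}\right\rfloor
$$

particles to the states $|x-Z_l;+\rangle$, and leave the others in $|-\rangle$. Then cancel the known phase $\sum_{l\le n(x)}\bar\varphi(x-Z_l)$. For large $\ell$, all these points lie in cell $j$.

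By (S4), the resulting phase has a linear part and a remainder. The linear part has mean $n(x)\Delta\,\mathrm{Im}(\gamma_js(x))$, which is within $\Delta|s(x)|$ of $\phi$. Its variance is at most $n(x)\Delta^2(\kappa*|r|^2)(x)$. The remainder has mean modulus at most $n(x)(\kappa*|\varrho|)(x)$. Uniformly on the cell, the phase error $\epsilon(x)$ therefore obeys

$$
\mathbb E|\epsilon(x)|\le C\left[\Big(\Delta\int_{\text{cell}}|r|^2\Big)^{1/2}+\frac1\Delta\int_{\text{cell}}|\varrho|\right].
$$

The average of the right side over the cells is $O(\Delta^{1/2})$.

Replace the $N_i$ ideal passes one at a time, as in the hybrid argument [16]. The final state changes by at most $\sum_t\|(e^{i\epsilon(X_t)}-1)\psi_t\|$. The ideal intermediate states $\psi_t$ do not depend on the $Z_l$. Since $|e^{i\epsilon}-1|^2\le2|\epsilon|$, and $N_i$ and $J_i$ are fixed, this change tends to zero on average over the groups. It adds only $o(\Delta)$ to (S2).

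**Step 6: the estimator.** Run the $i$th protocol on every group, and let $\tilde\phi$ be its output. On the cells of the group, put

$$
\check\varphi=\bar\varphi+(1+2\eta)\frac\Delta{\Delta_i}F_{\pi/2}(\tilde\phi).
$$

Wherever $\chi_j=1$ and $|\phi|\le\pi/2$, (S4) gives

$$
[\check\varphi-\varphi]_{2\pi}\le(1+2\eta)\frac\Delta{\Delta_i}[\tilde\phi-\phi]_{2\pi}+\Delta|s-r|+|\varrho| .
$$

The last term adds $o(\Delta)$ to (S2), because $\min(|\varrho|,2D\Delta)^2\le2D\Delta|\varrho|$. Thus (S2) is at most $(H^-+O(\eta)+o(1))\Delta$.

Since $N_i\Delta_i=T_i$ and $T/\Delta=N$, the number of passes is at most

$$
\eta N+\frac T{J_i\ell}\,N_i\left\lceil\frac{\Delta_i}\Delta\right\rceil\le(1+2\eta+o(1))N .
$$

Replacing $N$ by $N/(1+3\eta)$ and letting $\eta\to0$ proves the claim.

If the $I$ chosen protocols are parallel, so is the new one. The particle positions do not depend on the pilot outcome, and the known phases can be cancelled after the last pass. The limit therefore also exists for parallel protocols. ∎

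## III. Realization and transfer of the determinant probe

### A. Particle configurations

Let $\mathcal K\subset\mathcal C$ be compact. We show that, for large $N$, each integer vector $k\in N\mathcal K$ is a sum of $k_0$ vectors $e(x)$.

Put $e_0=(1,0,\dots,0)$. At $2K+1$ equally spaced points, $\sum_je(x_j)=(2K+1)e_0$. The derivatives $e'(x_j)$ span the hyperplane $c_0=0$, because a trigonometric polynomial of degree at most $K$ whose derivative has $2K+1$ zeros is constant. By the implicit function theorem, sums of $2K+1$ vectors $e(x)$ cover a ball around $(2K+1)e_0$ within its hyperplane.

Repeating each point many times enlarges this ball. So there is an integer $s_0$, depending only on $K$, such that sums of $s_0$ vectors cover the ball of radius $(K+1)\sqrt{2K+1}$ around $s_0e_0$ in the hyperplane $c_0=s_0$.

Carathéodory's theorem [17] states that a positive definite Toeplitz matrix of size $K+1$ is a nonnegative combination of $K+1$ matrices $v_xv_x^\dagger$. For large $N$ we have $k-s_0e_0\in\mathcal C$, and hence $k-s_0e_0=\sum_{j=0}^Kt_je(x_j)$ with $t_j\ge0$. The sum of the $t_j$ is the integer $k_0-s_0$. Round each $t_j$ up or down while preserving this sum. The vector changes by at most $(K+1)\sqrt{2K+1}$, and the remaining $s_0$ particles cancel this change exactly. ∎

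### B. Large smoothness

We prove the upper bound in (9) by modifying Sec. II. Here $q$ is a large integer and $f=\varphi$.

In Step 1, take $\Gamma=1$. By (S1), $\mathbb E\|b\|^2\le(2\pi^{-2q}+o(1))\Delta^2$, and the constant in the bound on $\xi$ does not depend on $q$. So one value of $D$ works for all large $q$.

In Step 2, take $\Omega=1+\eta$. Outside a negligible event, $\|r\|\le C$ and $\|r'\|\le\Omega C+1$, with $C$ independent of $q$. We may therefore choose $\kappa$ and $\chi$ independently of $q$. The part of $s$ with $|\omega|>\Omega$ has norm at most $\Omega^{-q}$.

In place of Steps 3 and 4, shift the cell pattern uniformly at random. Treat each $v=\chi_js$ as a profile on its own circle of length $\ell$. Its $k$th Fourier coefficient has mean square

$$
\sum_\omega|s_\omega|^2\,|\hat\chi(2\pi k-\omega\ell)|^2 .
$$

Let $K=\lceil(1+2\eta)\ell/2\pi\rceil$, and let a superscript $K$ denote truncation to degree $K$. The function $\hat\chi$ decays faster than any power, and $\sum_k|\hat\chi(2\pi k-t)|^2\le1$ for all $t$. Hence

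$$
\mathbb E\|v-v^K\|^2\le C'\ell^{-4}+\Omega^{-2q}.
$$

Choosing first $\ell$ and then $q$ large makes $\ell^2\,\mathbb E\|v-v^K\|^2$ as small as we wish.

On each profile, run the probe of Theorem 3 with $N_0$ particles, rotated by a uniformly random angle. Put $\Delta_0=\ell/N_0$ and $\phi=\Delta_0v/(1+2\eta)$. For large $N_0$, we have $\phi^K\in\mathcal B_K$ and $|\phi|\le\pi/2$ outside negligible sets.

Each particle position is uniform after averaging over the rotation. Replacing $\phi$ by $\phi^K$ therefore changes the output state, on average, by at most

$$
N_0\|\phi-\phi^K\|\le\ell\,\|v-v^K\|.
$$

This change, and the difference between $\phi$ and $\phi^K$ as targets, add $O(\eta)\Delta$ to (S2). For large $\ell$ and $N_0$, Theorem 3 estimates $\phi^K$ with error at most

$$
(\sqrt3+\eta)\frac K{N_0}=\left(\frac{\sqrt3}{2\pi}+O(\eta)\right)\Delta_0 .
$$

Steps 5 and 6 now apply with one cell per group and with $(N_0,\ell,\Delta_0)$ in place of $(N_i,T_i,\Delta_i)$. They give a parallel protocol showing that $H_q\le\sqrt3/(2\pi)+O(\eta)$ for all large integers $q$. This completes the proof of Theorem 2. ∎
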